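\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ehat}{\hat{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Reghat}{\widehat{\mathrm{Reg}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\otil}{\tilde{O}}
\newcommand{\pmin}{p_{\min}}

\title{A Short Analysis of Oracle-Based Contextual Semibandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Krishnamurthy, Agarwal and
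Dud\'ik, which bounds the regret and the oracle complexity of their contextual
semibandit algorithm VCEE. The algorithm repeatedly solves a feasibility
problem over mixtures of policies. Our regret proof covers every feasible
solution and replaces the usual discretization of the simplex by a geometric
series. Our solver keeps a list of policies and exchanges the worst one for
the oracle's best. An averaging argument shows that its output is feasible,
and a harmonic sum bounds the number of exchanges. The only outside tools are
the inequalities of Freedman and Azuma.
\end{abstract}

\section{Introduction}

In a contextual semibandit problem, a learner sees a context, presents $L$ out
of $K$ items, and gets feedback on each item presented. It aims to do as well
as the best of $N$ policies. Since $N$ is usually huge, the learner can search
the policies only by calling a supervised learning oracle.

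\citet{kad} showed that their algorithm VCEE attains $\sqrt{T\log N}$-type
regret over $T$ rounds in this model, with polynomially many oracle calls.
Their proof adapts that of \citet{agarwal}, and we know of no simpler one. It
has three demanding parts: a variance bound that is uniform over all mixtures
of policies, an induction relating empirical and true regret, and the
convergence analysis of a coordinate descent method.

This paper reproves that result, Theorem~1 of \citep{kad}, for arbitrary
weights and arbitrary sets of valid rankings. VCEE and its feasibility problem
are unchanged, down to their constants. Each of the three parts becomes
simpler (Table~\ref{tab:comparison}):
\begin{enumerate}
\item Up to a factor of two, an inverse probability under any mixture is an
\emph{average} of functions from one finite class. A linear deviation
inequality for that class therefore passes to all mixtures, with no
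approximation error to analyze.
\item One identity compares empirical and true regret in both directions at
once.
\item The feasibility problem is solved by a single kind of move, with no
line search and no rescaling. Each move changes a potential by an amount that
we know exactly, so the analysis uses no derivatives.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.30\textwidth}}
\toprule
Step & Proof in \citep{agarwal,kad} & This paper\\
\midrule
Uniform variance bound & Union bound, plus the sparsification lemma of
\citep{dudik} & Union bound, plus a geometric series\\
\addlinespace
Regret comparison & Two inductive inequalities, the second using the first &
One inductive inequality\\
\addlinespace
Solver & Additive and rescaling updates; relative entropy potential; a
second-order bound for one update and a derivative bound for the other &
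One exchange step; harmonic potential with exact increments\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\paragraph{Related work.}
Variance-constrained exploration originates with \citet{dudik}, and the plan of
our regret proof is that of \citep{agarwal,kad}. In particular,
Lemma~\ref{lem:reward} is the standard reward deviation bound, and
Lemma~\ref{lem:compare} is a compressed form of their induction. The idea of
sampling a few policies from a mixture and taking a union bound over the
samples is also from \citep{dudik}. The truncated series that we apply to the
samples is the one behind the geometric resampling of \citet{neu}, who use it
inside an algorithm to estimate inverse probabilities.

Our solver is an exchange method of the kind used in experimental design
\citep{fedorov,madan}. Its potential is that of \citet{rosenthal} for
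congestion games. The closest argument we know is the analysis of local search
for proportional approval voting by \citet{aziz}, which also averages over the
members of a list and bounds a harmonic score. Harmonic sums of action counts
appear in contextual bandits in \citet{xu} and \citet{erez26}. The latter build
a low-variance list of policies by running multiplicative weights over the
whole class, and lose a logarithmic factor in the variance.

Other recent work concerns different algorithms and guarantees. \citet{erez25}
obtain PAC bounds for semibandits through Frank--Wolfe and Rademacher
complexity. \citet{qin} assume realizability and a regression oracle.
\citet{marinov} and \citet{banihashem} bound expected regret for $L=1$, with
first-order rates and with adversarial losses respectively. We use none of
these results.

\section{Preliminaries}

There are $K$ simple actions, and a \emph{ranking} is a tuple of $L$ distinct
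ones. A class $\Pi$ of $N$ policies maps contexts to rankings. The rankings
$\pi(x)$ for $\pi\in\Pi$, and the actions they contain, are called \emph{valid}
for $x$. For $y\in\RR^K$ and a ranking $A=(a_1,\dots,a_L)$, put
$y(A)=(y(a_1),\dots,y(a_L))$.

The triples $(x_t,y_t,\xi_t)$ are i.i.d., with $y_t\in[0,1]^K$ and
conditionally mean-zero noise $\xi_t\in[-1,1]$. In round $t$ the learner sees
$x_t$, plays a valid ranking $A_t$, and observes $y_t(A_t)$ and $r_t(A_t)$.
Here $r_t(A)=\langle w,y_t(A)\rangle+\xi_t$ for a known nonzero $w\in\RR^L$.
Let $\Rcal(\pi)=\EE[r_t(\pi(x_t))]$, let $\pi^\star$ maximize $\Rcal$, and
define
\[
\Reg(\pi)=\Rcal(\pi^\star)-\Rcal(\pi),\qquad
\mathrm{Regret}=\sum_{t=1}^T\bigl[r_t(\pi^\star(x_t))-r_t(A_t)\bigr].
\]
The \emph{argmax oracle} AMO takes examples $(x_i,z_i,u_i)$ with $z_i\in\RR^K$
and $u_i\in\RR^L$. It returns a policy maximizing
$\sum_i\langle u_i,z_i(\pi(x_i))\rangle$.

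As in \citep{kad}, each context comes with an exploration distribution $U_x$ on
valid rankings. We write $U_x(a)$ for the probability that its ranking contains
$a$. The parameter $\pmin>0$ satisfies $U_x(a)\ge\pmin/K$ whenever $a$ is valid
for $x$, so $\pmin\le K$. A \emph{subdistribution} is a nonnegative vector $P$
on $\Pi$ of total mass at most one. Its \emph{smoothing} at level
$\mu\le 1/K$ puts weight $(1-K\mu)P(\pi)$ on $\pi(x)$ for each $\pi$, and
weight $K\mu$ on $U_x$. The resulting weight of action $a$ is
\[
P^\mu(a\mid x)=(1-K\mu)\sum_{\pi}P(\pi)\one(a\in\pi(x))+K\mu\,U_x(a).
\]

Let $q_t(a)$ be the probability that $a\in A_t$, given $x_t$ and the past. Set
$\hat y_t(a)=y_t(a)/q_t(a)$ for $a\in A_t$, and $\hat y_t(a)=0$ otherwise. The
empirical reward and regret are
\[
\eta_t(\pi)=\frac1t\sum_{i=1}^t\langle w,\hat y_i(\pi(x_i))\rangle,\qquad
\Reghat_t(\pi)=\max_{\pi'}\eta_t(\pi')-\eta_t(\pi).
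\]
We write $\EE_x$ for expectation over a fresh context and $\Ehat_t$ for the
average over $x_1,\dots,x_t$.

\section{Semibandits with known weights}

Algorithm~\ref{alg:vcee} restates VCEE. For a failure probability $\delta$, its
parameters are
\[
B=\frac{KL}{\pmin},\qquad
\rho=\frac{\|w\|_2^2}{\|w\|_1},\qquad
d_t=\ln\frac{16t^2N}{\delta},\qquad
\mu_t=\min\Bigl\{\frac1{2K},\sqrt{\frac{d_t}{Kt\pmin}}\Bigr\},
\]
with $\mu_0=1/(2K)$. Its feasibility problem OP involves a rescaled regret and
an empirical variance,
\[
b_t(\pi)=\frac{\Reghat_t(\pi)}{100\rho\,\mu_t\pmin},\qquad
\hat V_t(P,\pi)=\Ehat_t\sum_{a\in\pi(x)}\frac1{P^{\mu_t}(a\mid x)}.
\]

\begin{algorithm}[ht]
\caption{VCEE \citep{kad}}
\label{alg:vcee}
\begin{algorithmic}[1]
\STATE Let $\tilde Q_0$ be the point mass on an arbitrary policy.
\FOR{$t=1,\dots,T$}
\STATE Given $x_t$, draw $A_t$ from the smoothing of $\tilde Q_{t-1}$ at level
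$\mu_{t-1}$, and record the feedback.
\STATE Compute $\pi_t\in\argmax_\pi\eta_t(\pi)$.
\STATE (OP) Choose any subdistribution $Q_t$ such that
\begin{align}
\textstyle\sum_\pi Q_t(\pi)\,b_t(\pi)&\le 2B,\label{eq:opreg}\\
\hat V_t(Q_t,\pi)&\le 2B+b_t(\pi)\quad\text{for all }\pi\in\Pi.\label{eq:opvar}
\end{align}
\STATE Complete $Q_t$ to a distribution $\tilde Q_t$ by adding mass to $\pi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem 1 of \citep{kad}, with explicit logarithms]
\label{thm:main}
Let $\delta\in(0,1)$ and $T\ge1$. Whichever solutions of OP it chooses, VCEE
satisfies, with probability at least $1-\delta$,
\[
\mathrm{Regret}\le 1005\,\frac{\|w\|_2^2}{\|w\|_1}\,
L\sqrt{\frac{KT\ln(16T^2N/\delta)}{\pmin}}.
\]
Moreover, all $T$ instances of OP can be solved with a total of
\[
O\biggl(T^{3/2}\sqrt{\frac{K}{\pmin\ln(N/\delta)}}\,\ln\frac{KT}{\pmin}\biggr)
\]
calls to AMO, and with additional work polynomial in $K$ and $T$.
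\end{theorem}

Here, as in \citep{kad}, computing $\pi_t$ takes one more call per round. These
$T$ calls are absorbed in the bound once $T\ge(\pmin/K)\ln(N/\delta)$, and for
smaller $T$ the regret bound is trivial. When $w=\one$ and every ranking is
valid, one can take $\pmin=L$, and the regret is
$\otil(\sqrt{KLT\log(N/\delta)})$.

\section{Proof sketches}

We describe the ideas here. Appendices~\ref{app:regret} and~\ref{app:oracle}
contain the complete proofs.

\textbf{Regret.}
Constraint~\eqref{eq:opvar} controls the variance on past contexts, and we need
to control it on a fresh one. Since $Q_t$ depends on the data, the comparison
must be uniform over mixtures $P$. Let $q=P^{\mu_t}(a\mid x)$, which is at
least $\gamma=\mu_t\pmin$. The first $1/\gamma$ or so terms of
$1/q=\sum_{j\ge0}(1-q)^j$ carry at least half of the sum. Each term is the
expectation of a product over $j$ independent draws from $P$. So it suffices to
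compare empirical and true means for about $N^{1/\gamma}$ fixed functions, and
$\mu_t$ is just large enough for this to cost $O(B)$. Freedman's inequality and
an induction then give
$|\Reghat_t-\Reg|\le\frac12\Reg+O(\rho KL\mu_t)$. By~\eqref{eq:opreg}, the next
round has expected regret $O(\rho KL\mu_t)$.

\textbf{Oracle calls.}
Keep a list of $m\approx2/\gamma$ policies, each of weight $1/m$. Score a
member by its variance against the rest of the list, minus its value of $b_t$.
The average score is at most $\frac32B-\bar b$, where $\bar b$ is the average
of $b_t$ over the list. Remove the member with the lowest score. If no policy
beats that score by more than $B/2$, then every policy scores at most
$2B-\bar b$, and this one inequality contains both constraints of OP.
Otherwise insert the best policy. This raises a harmonic potential by more than
$B/2$, which can happen only $O(m\log m)$ times.

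\section{Discussion}

Both halves of the proof work with lists of about $1/(\mu_t\pmin)$ policies.
Random lists represent an arbitrary mixture in the deviation bound, and a
locally optimal list solves OP. The halves are logically independent, so the
regret proof also covers the coordinate descent solver of \citep{kad}. We have
not treated the separate result of that paper on unknown weights. Our argument
suggests two questions:
\begin{enumerate}
\item Can a better initial list remove the logarithm from the number of
exchanges?
\item Both halves use the probability floor that smoothing provides. Is there
an equally short analysis without it?
\end{enumerate}

\appendix

\section{Proof of Regret Bound in Theorem~\ref{thm:main}}
\label{app:regret}

The noise cancels in the regret. Dividing $w$ by $\rho$ therefore divides the
regret by $\rho$, and it changes neither $b_t$ nor $\pi_t$. So we assume
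$\rho=1$ in this appendix. Then $W:=\|w\|_1=\|w\|_2^2$, and Cauchy--Schwarz
gives $W\le L$. In particular, the rewards of two rankings in the same round
differ by at most $L$.

Put $\gamma_t=\mu_t\pmin\le\frac12$. For every subdistribution $P$ and valid
action $a$, we have $P^{\mu_t}(a\mid x)\in[\gamma_t,1]$. The sequence
$\gamma_t$ is nonincreasing, because $d_t/t$ decreases for $t\ge1$. Call
$t\ge0$ \emph{early} if $\mu_t=1/(2K)$, and \emph{late} otherwise. By the
definition of $\mu_t$,
\begin{equation}
\label{eq:params}
L/\gamma_t=2B\quad\text{for early }t,\qquad\qquad
Ld_t/t=B\gamma_t^2\quad\text{for late }t.
\end{equation}
Define $V_t(P,\pi)$ like $\hat V_t(P,\pi)$, with $\EE_x$ in place of $\Ehat_t$.
Let $\Fcal_t$ be the history through the choice of $\tilde Q_t$.

\begin{lemma}
\label{lem:variance}
With probability at least $1-\delta/8$, for all late $t$, all distributions $P$
on $\Pi$, and all $\pi\in\Pi$,
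\[
V_t(P,\pi)\le4\hat V_t(P,\pi)+12B.
\]
\end{lemma}

\begin{proof}
Fix a late $t$ and write $\mu=\mu_t$, $\gamma=\gamma_t$ and
$n=\lfloor1/\gamma\rfloor$, so that $1\le(n+1)\gamma\le\frac32$. For a policy
$\sigma$, let $\sigma^\mu$ be the smoothing of the point mass on $\sigma$. Each
tuple $(\pi,\sigma_1,\dots,\sigma_n)\in\Pi^{n+1}$ defines a function
\[
g(x)=\sum_{a\in\pi(x)}\ \sum_{j=0}^n\ \prod_{k=1}^j
\bigl(1-\sigma_k^\mu(a\mid x)\bigr).
\]
Every factor lies in $[0,1-\gamma]$, so $0\le g\le L/\gamma$ and
$\EE_xg^2\le(L/\gamma)\EE_xg$. Apply Lemma~\ref{lem:freedman} to
$X_i=\EE_xg-g(x_i)$, with $\lambda=\gamma/(2L)$ and $d=(n+1)d_t$. Together
with~\eqref{eq:params}, it gives
\[
\EE_xg-\Ehat_tg\le\tfrac12\EE_xg+\frac{2L(n+1)d_t}{\gamma t}
\le\tfrac12\EE_xg+3B,
\]
that is,
\begin{equation}
\label{eq:finite}
\EE_xg\le2\,\Ehat_tg+6B.
\end{equation}
The probability that this fails for some tuple is at most
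$(Ne^{-d_t})^{n+1}\le\delta/(16t^2)$. These bounds sum over $t$ to at most
$\delta/8$.

Suppose that \eqref{eq:finite} holds for all tuples. Given $P$ and $\pi$, draw
$\sigma_1,\dots,\sigma_n$ independently from $P$. With
$q=P^\mu(a\mid x)\ge\gamma$, the term of $g(x)$ indexed by $a$ has mean
\[
\sum_{j=0}^n(1-q)^j=\frac{1-(1-q)^{n+1}}{q}\in\Bigl[\frac1{2q},\frac1q\Bigr],
\]
because $(1-q)^{n+1}\le e^{-1}$. Averaging~\eqref{eq:finite} over the draws
yields $\frac12V_t(P,\pi)\le2\hat V_t(P,\pi)+6B$.
\end{proof}

Write $v_s(\pi)=V_s(\tilde Q_s,\pi)$ and $e_t(\pi)=\eta_t(\pi)-\Rcal(\pi)$.

\begin{lemma}
\label{lem:reward}
With probability at least $1-\delta/4$, for all late $t$ and all $\pi\in\Pi$,
\[
|e_t(\pi)|\le\gamma_t\Bigl(B+\frac1t\sum_{s=0}^{t-1}v_s(\pi)\Bigr).
\]
\end{lemma}

\begin{proof}
For $i\le t$, the variables
$X_i=\langle w,\hat y_i(\pi(x_i))\rangle-\Rcal(\pi)$ are martingale
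differences. The coordinates of $\hat y_i(\pi(x_i))$, and hence their
conditional means, lie in $[0,1/\gamma_t]$. Thus $|X_i|\le W/\gamma_t$. By
Cauchy--Schwarz,
\[
\EE[X_i^2\mid\Fcal_{i-1}]
\le\|w\|_2^2\;\EE\Bigl[\sum_{a\in\pi(x_i)}\hat y_i(a)^2\Bigm|\Fcal_{i-1}\Bigr]
\le Wv_{i-1}(\pi).
\]
Apply Lemma~\ref{lem:freedman} to $\pm X_i$ with $\lambda=\gamma_t/W$ and
$d=d_t$, and note that $Wd_t/(\gamma_tt)\le B\gamma_t$ by~\eqref{eq:params}.
The total failure probability is at most $\sum_t2Ne^{-d_t}\le\delta/4$.
\end{proof}

Let $\mathcal E$ be the event that the conclusions of both lemmas hold.

\begin{lemma}
\label{lem:compare}
On $\mathcal E$, for all late $t$ and all $\pi\in\Pi$,
\[
\bigl|\Reghat_t(\pi)-\Reg(\pi)\bigr|\le\tfrac12\Reg(\pi)+50B\gamma_t.
\]
\end{lemma}

\begin{proof}
Fix a late $t$ and assume the claim for all late $s<t$, if there are any. For
such $s$, Lemma~\ref{lem:variance}, the inequality $\tilde Q_s\ge Q_s$,
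constraint~\eqref{eq:opvar}, and then the induction hypothesis give
\[
v_s(\pi)\le4\bigl(2B+b_s(\pi)\bigr)+12B
=20B+\frac{\Reghat_s(\pi)}{25\gamma_s}
\le22B+\frac{\Reg(\pi)}{2\gamma_t}.
\]
The final bound also holds for early $s$, where $v_s(\pi)\le L/\gamma_s=2B$. So
Lemma~\ref{lem:reward} gives
\begin{equation}
\label{eq:error}
|e_t(\pi)|\le\tfrac12\Reg(\pi)+23B\gamma_t\qquad\text{for all }\pi\in\Pi.
\end{equation}
Substituting $\eta_t=\Rcal(\pi^\star)-\Reg+e_t$ into the definition of
$\Reghat_t$ shows that
\[
\Reghat_t(\pi)-\Reg(\pi)
=\max_{\pi'}\bigl[e_t(\pi')-\Reg(\pi')\bigr]-e_t(\pi).
\]
By~\eqref{eq:error}, the maximum is at most $23B\gamma_t$, and it is at least
$e_t(\pi^\star)\ge-23B\gamma_t$. Applying~\eqref{eq:error} to the last term
finishes the induction.
\end{proof}

It remains to sum over rounds. Let $\Delta_t$ be the expected regret of round
$t+1$ given $\Fcal_t$. For early $t$, we have $\Delta_t\le L=2B\gamma_t$. For
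late $t$, constraint~\eqref{eq:opreg} and $\Reghat_t(\pi_t)=0$ give
$\sum_\pi\tilde Q_t(\pi)\Reghat_t(\pi)\le200B\gamma_t$. Sampling from $U_x$
costs at most $K\mu_tL=B\gamma_t$. On $\mathcal E$, Lemma~\ref{lem:compare}
therefore yields
\[
\Delta_t\le B\gamma_t+\sum_\pi\tilde Q_t(\pi)\Reg(\pi)
\le B\gamma_t+\sum_\pi\tilde Q_t(\pi)\bigl(2\Reghat_t(\pi)+100B\gamma_t\bigr)
\le501B\gamma_t.
\]
Since $\pmin\le K$, we have $\mu_0\le\sqrt{d_T/(K\pmin)}$, and so
\[
\sum_{t=0}^{T-1}B\gamma_t=KL\sum_{t=0}^{T-1}\mu_t
\le L\sqrt{\frac{Kd_T}{\pmin}}\Bigl(1+\sum_{t=1}^{T-1}\frac1{\sqrt t}\Bigr)
\le2L\sqrt{\frac{KTd_T}{\pmin}}.
\]
By Lemma~\ref{lem:azuma} with $c=2L$ and $d=d_T$, with probability at least
$1-\delta/16$,
\[
\mathrm{Regret}-\sum_{t=0}^{T-1}\Delta_t\le2L\sqrt{2Td_T}
\le3L\sqrt{KTd_T/\pmin}.
\]
Hence $\mathrm{Regret}\le1005L\sqrt{KTd_T/\pmin}$, except with probability
at most $\delta/8+\delta/4+\delta/16<\delta$. \qed

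\section{Proof of Oracle Complexity Bound in Theorem~\ref{thm:main}}
\label{app:oracle}

Fix $t\ge1$ and drop it from $\mu_t$, $\gamma_t=\mu_t\pmin$, $b_t$, $\hat V_t$
and $\Ehat_t$. Let $m=\lceil2/\gamma\rceil$. For a multiset $S$ of at most $m$
policies, let $Q_S$ be the subdistribution that gives weight $1/m$ to each
member. Sums over $S$ count multiplicity, and $S\pm\pi$ adds or removes one
copy of $\pi$. The \emph{score} of $\pi$ against $S$ is
\[
G(S,\pi)=\hat V(Q_S,\pi)-b(\pi).
\]

\begin{algorithm}[ht]
\caption{Exchange algorithm for OP}
\label{alg:exchange}
\begin{algorithmic}[1]
\STATE Let $S$ consist of $m$ copies of $\pi_t$.
\LOOP
\STATE Choose $\pi^-\in\argmin_{\sigma\in S}G(S-\sigma,\sigma)$ and put
$S'=S-\pi^-$.
\STATE Choose $\pi^+\in\argmax_{\pi\in\Pi}G(S',\pi)$.
\STATE If $G(S',\pi^+)\le G(S',\pi^-)+B/2$, return $Q_{S'}$. Otherwise set
$S\gets S'+\pi^+$.
\ENDLOOP
\end{algorithmic}
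\end{algorithm}

Finding $\pi^+$ in Algorithm~\ref{alg:exchange} takes one call to AMO on $2t$
examples. Indeed, up to a term that does not depend on $\pi$, the quantity
$t\,G(S',\pi)$ equals
\[
\sum_{i=1}^t\langle\one,z_i(\pi(x_i))\rangle
+\sum_{i=1}^t\Bigl\langle\frac{w}{100\rho\gamma},\hat y_i(\pi(x_i))\Bigr\rangle,
\]
where $z_i(a)=1/Q_{S'}^\mu(a\mid x_i)$ if $a$ is valid for $x_i$, and
$z_i(a)=0$ otherwise. The rest of an iteration uses only the $m$ listed
policies on the $t$ observed contexts.

\begin{theorem}
\label{thm:exchange}
For every history, Algorithm~\ref{alg:exchange} returns a solution of OP after
at most $4m(1+\ln m)$ exchanges.
\end{theorem}

This implies the second part of Theorem~\ref{thm:main}. For early $t$, the zero
vector solves OP without any call, since $\hat V(0,\pi)\le L/\gamma=2B$. For
late $t\le T$, we make at most $1+4m(1+\ln m)$ calls, where
\[
m\le\frac3\gamma=3\sqrt{\frac{Kt}{\pmin d_t}}
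\le3\sqrt{\frac{KT}{\pmin\ln(16N/\delta)}}.
\]
Summing over at most $T$ late rounds gives the stated bound.

\subsection{Proof of Theorem~\ref{thm:exchange}}

Let $\epsilon=K\mu\le\frac12$, so that $\gamma=\epsilon L/B$. Each context has
at most $B$ valid actions, because $\sum_aU_x(a)=L$ and each valid action
contributes at least $\pmin/K$. Let $n_S(x,a)$ count the members $\sigma\in S$
with $a\in\sigma(x)$. For valid $a$ and $k\ge1$, let $D_k(x,a)$ be the value of
$Q_S^\mu(a\mid x)$ when this count is $k-1$. Since $\epsilon U_x(a)\ge\gamma$
and $1/m\le\gamma/2$,
\begin{equation}
\label{eq:D}
D_k(x,a)=(1-\epsilon)\frac{k-1}m+\epsilon U_x(a)
\ \ge\ (1-\epsilon)\frac km+\epsilon\frac{L}{2B}.
\end{equation}

\textbf{Feasibility.}
Let $|S|=m$ and abbreviate $n=n_S(x,a)$, so that $\sum_an/m=L$. Each of the $n$
members $\sigma$ with $a\in\sigma(x)$ has $Q^\mu_{S-\sigma}(a\mid x)=D_n(x,a)$.
By~\eqref{eq:D} and the convexity of $z\mapsto1/z$,
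\begin{align*}
\frac1m\sum_{\sigma\in S}\hat V(Q_{S-\sigma},\sigma)
=\Ehat\sum_{a:\,n\ge1}\frac{n/m}{D_n(x,a)}
&\le\Ehat\sum_{a:\,n\ge1}\frac nm
\Bigl[(1-\epsilon)\frac mn+\epsilon\frac{2B}L\Bigr]\\
&\le(1-\epsilon)B+2\epsilon B\ \le\ \tfrac32B.
\end{align*}
A minimum is at most an average, so $G(S',\pi^-)\le\frac32B-\bar b$, where
$\bar b=\frac1m\sum_{\sigma\in S}b(\sigma)\ge0$. When the algorithm returns, we
therefore have
\[
\hat V(Q_{S'},\pi)-b(\pi)\le2B-\bar b\qquad\text{for all }\pi\in\Pi.
\]
Dropping $\bar b$ gives~\eqref{eq:opvar}. Taking $\pi=\pi_t$, for which
$b(\pi_t)=0$, gives $\bar b\le2B$. This implies~\eqref{eq:opreg}, because
$S'\subset S$ and $b\ge0$.

\textbf{Termination.}
Define
\[
\Phi(S)=\Ehat\sum_{a\text{ valid}}\ \sum_{k=1}^{n_S(x,a)}\frac1{D_k(x,a)}
-\sum_{\sigma\in S}b(\sigma).
\]
Adding $\pi$ to $S'$ appends the term $1/Q_{S'}^\mu(a\mid x)$ to the inner sum
for each $a\in\pi(x)$. Thus
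\[
\Phi(S'+\pi)=\Phi(S')+G(S',\pi),
\]
and each exchange raises $\Phi$ by $G(S',\pi^+)-G(S',\pi^-)>B/2$. Initially
$\Phi\ge0$, because $b(\pi_t)=0$. By~\eqref{eq:D} we have $1/D_k\le2m/k$, so
$\Phi\le2mB(1+\ln m)$ throughout. Hence there are at most $4m(1+\ln m)$
exchanges. \qed

\medskip\noindent\textbf{Remark.}
The same proof matches the logarithm in the iteration bound of \citep{kad}. Use
$\sum_{k\le n}1/k\le1+\ln(1/\epsilon)+\epsilon n$ and
$\epsilon\sum_an_S(x,a)=\epsilon mL\le3B$ in the last step. The number of
exchanges is then at most
$4m(4+\ln(1/\epsilon))=O\bigl(\ln(1/(K\mu))/(\mu\pmin)\bigr)$.

\section{Deviation Bounds}

Both inequalities below are standard. In each, $X_1,\dots,X_t$ is a martingale
difference sequence for a filtration $(\Fcal_i)$, and $d>0$.

\begin{lemma}[Freedman's inequality; see \citep{beygelzimer}]
\label{lem:freedman}
Fix $\lambda>0$ and suppose that $X_i\le1/\lambda$ for all $i$. With
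probability at least $1-e^{-d}$,
\[
\sum_{i=1}^tX_i\le\lambda\sum_{i=1}^t\EE[X_i^2\mid\Fcal_{i-1}]+\frac d\lambda.
\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $z\le1$, the partial products of
$\exp(\lambda X_i-\lambda^2\EE[X_i^2\mid\Fcal_{i-1}])$ form a supermartingale
starting at $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Azuma's inequality \citep{azuma}]
\label{lem:azuma}
If $|X_i|\le c$ for all $i$, then $\sum_{i=1}^tX_i\le c\sqrt{2td}$ with
probability at least $1-e^{-d}$.
\end{lemma}

\begin{thebibliography}{16}\small

\bibitem[Agarwal et~al.(2014)]{agarwal}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire.
Taming the monster: A fast and simple algorithm for contextual bandits.
In \emph{ICML}, 2014. arXiv:1402.0555.

\bibitem[Aziz et~al.(2018)]{aziz}
H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and
P.~Skowron. On the complexity of extended and proportional justified
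representation. In \emph{AAAI}, 2018.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Banihashem and Hajiaghayi(2026)]{banihashem}
K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient
adversarial contextual bandits. arXiv:2611.17109.

\bibitem[Beygelzimer et~al.(2011)]{beygelzimer}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandit algorithms with supervised learning guarantees.
In \emph{AISTATS}, 2011.

\bibitem[Dud\'ik et~al.(2011)]{dudik}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and
T.~Zhang. Efficient optimal learning for contextual bandits.
In \emph{UAI}, 2011. arXiv:1106.2369.

\bibitem[Erez and Koren(2025)]{erez25}
L.~Erez and T.~Koren. From contextual combinatorial semi-bandits to bandit list
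classification: Improved sample complexity with sparse rewards.
arXiv:2502.09257.

\bibitem[Erez et~al.(2026)]{erez26}
L.~Erez, F.~Chen, A.~Cohen, T.~Koren, Y.~Mansour, S.~Moran, and A.~Rakhlin.
The sample complexity of multiclass and sparse contextual bandits.
arXiv:2605.29645.

\bibitem[Fedorov(1972)]{fedorov}
V.~V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[Krishnamurthy et~al.(2016)]{kad}
A.~Krishnamurthy, A.~Agarwal, and M.~Dud\'ik. Contextual semibandits via
supervised learning oracles. In \emph{NIPS}, 2016. arXiv:1502.05890.

\bibitem[Madan et~al.(2019)]{madan}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for
optimal design. In \emph{COLT}, 2019.

\bibitem[Marinov(2027)]{marinov}
T.~V. Marinov. Oracle-efficient first-order regret bounds for general agnostic
contextual bandits. arXiv:2612.44162.

\bibitem[Neu and Bart\'ok(2013)]{neu}
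G.~Neu and G.~Bart\'ok. An efficient algorithm for learning with semi-bandit
feedback. In \emph{ALT}, 2013.

\bibitem[Qin and Zhang(2026)]{qin}
H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial
semi-bandits with general function approximation. arXiv:2607.13686.

\bibitem[Rosenthal(1973)]{rosenthal}
R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem[Xu and Zeevi(2020)]{xu}
Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism
principle for contextual bandits. arXiv:2007.07876.

\end{thebibliography}

\end{document}
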